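\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\MST}{MST}

\title{Wasserstein Bounds for Ambient Smoothing of Arbitrary Distributions:
A Three-Halves Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian smoothing of an empirical measure lowers a Wasserstein error bound at
first order when the target has a bounded smooth density on a manifold. We ask
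what remains when the target is arbitrary. For every distribution on $\R^D$
with finite second moment and every sample size $n\geq2$, we prove that a small
bandwidth $\sigma$ lowers the expected squared Wasserstein error by at least
$c_nL^{1/2}\sigma^{3/2}-D\sigma^2$. Here $L$ is the mean distance between two
observations and $c_n>0$ depends only on $n$. The exponent $3/2$ is optimal,
even among smooth positive densities on any given compact manifold. At fixed
sample size and scale, the largest bandwidth that helps every target is
therefore of order $D^{-2}$, and the guaranteed improvement is of order
$D^{-3}$. For targets on a line we also find the optimal order of $c_n$, which
is $n^{-3/4}$. Latent smoothing need not admit any such bandwidth, even with an
exact encoder--decoder pair. Finally, we show that the error computed from
finite evaluation samples always has a linear initial decrease in expectation.
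\end{abstract}

\section{Introduction}
\label{sec:intro}

A simple way to generate new data is to pick an observation and perturb it with
Gaussian noise. Let $X_1,\dots,X_n$ be independent samples from a target
distribution $\mu$ on $\R^D$, and let
$\hat\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$. The generated law is
$k_\sigma\ast\hat\mu_n$, where $k_\sigma=\mathcal N(0,\sigma^2\mathbf I_D)$. We
measure its quality by the squared Wasserstein distance to the unsmoothed
target.

\citet{lee2026} study this error as a function of $\sigma$ with $n$ fixed. They
assume that $\mu$ has a smooth positive density, bounded by $\rho_{\max}$, on a
compact $m$-dimensional manifold. Their upper bound contains a term
$-C_{\mathrm{int}}n^{-1/m}\sigma$ and a quadratic term of order $D\sigma^2$,
which suggests a bandwidth of order $D^{-1}$. The constant $C_{\mathrm{int}}$
is proportional to $\rho_{\max}^{-1/m}$, so the guarantee disappears as the
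target concentrates. This raises the question answered here. \emph{Does one
bandwidth, chosen from the scale of the data alone, help for every target? If
so, how large can it be?}

The difficulty is that the coefficient of the linear gain can be arbitrarily
small. An optimal plan assigns to each observation a portion of the target with
mass $1/n$, which we call its cell. Noise gains at first order because it can
be aligned with the position inside the cell. If $\mu$ consists of clusters of
width $w$ whose masses are multiples of $1/n$, each cell can lie within one
cluster, and this gain is only of order $\sigma w$.

We show that a second mechanism then takes over. Two observations often fall in
the same cluster while their cells lie in different clusters. With probability
of order $\sigma/w$ they are so nearly tied that noise can decide which goes
where. This contributes a gain of order $\sigma^2/w$. No width defeats both
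mechanisms, since
\[
    \sigma w+\sigma^2/w\geq2\sigma^{3/2}.
\]
The main work is to obtain a tie probability linear in $\sigma$ in every
dimension. Asking two observations to lie within distance $\sigma$ would give
only $(\sigma/w)^D$. A tie requires closeness in just one direction, but that
direction depends on the two observations. We remove this dependence by
comparing with the transport problem in which one observation is counted twice.

\subsection{Summary of Contributions}

\begin{itemize}
\item We prove a gain of order $\sigma^{3/2}$ for every target other than a
point mass. The constant is explicit and independent of the dimension
(Theorem~\ref{thm:main}).
\item On every compact manifold we construct smooth positive densities for
which all bandwidths above $CD^{-2}$ are harmful and no bandwidth gains more
than $CD^{-3}$ (Theorem~\ref{thm:manifold}). Both exponents match
Theorem~\ref{thm:main}.
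\item For targets on a line we determine the worst-case gain up to universal
constants (Theorem~\ref{thm:line}). For general targets our dependence on $n$
is polynomial, and we do not determine its optimal order.
\item We show that the guarantee fails for latent smoothing
(Proposition~\ref{prop:latent}). We also show that finite-sample evaluation
always produces a linear gain, bounded below by a minimum spanning tree length
(Theorem~\ref{thm:evaluation}).
\end{itemize}

\subsection{Related Work}

\paragraph{Smoothing on Submanifolds.}
Under density assumptions, smoothed estimators attain minimax Wasserstein rates
as $n\to\infty$ \citep{niles2022,divol2022}. The closest work to ours is the
fixed-sample analysis of \citet{lee2026}, which rests on the heat-flow
inequality of \citet{erbar2015}. Their bounds hold for each sample and start
from the intrinsic empirical error, which can exceed the Euclidean one. Ours
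hold in expectation and compare the two Euclidean errors directly. We know of
no earlier bound that guarantees an improvement from Gaussian smoothing
uniformly over all targets of a given scale.

\paragraph{Gaussian-Smoothed Optimal Transport.}
Most of this literature smooths both measures \citep{goldfeld2020,chen2022}.
For two fixed discrete measures, \citet{ding2022} show that small noise has an
exponentially small effect if the optimal plan is a unique perfect matching,
and a linear effect otherwise. The observation that split atoms and exact ties
give a linear gain is theirs, and Lemma~\ref{lem:spread} is a quantitative
one-sided form of it. Our problem is to control, uniformly in $\mu$, how often
a random sample comes close to that case.

\paragraph{Improving on the Empirical Measure.}
For other losses, the empirical measure can be improved by interpolation
\citep{read1972} or by shrinkage \citep{muandet2014}. Those losses are
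quadratic in the estimated measure, so the risk separates into bias and
variance. Wasserstein loss has no such decomposition.

\paragraph{Semi-Discrete Transport and Random Matching.}
We use the description of optimal cells in \citet{aurenhammer1998}.
Lemma~\ref{lem:double} is a comparison principle of the kind proved by
\citet[Section~2]{bansil2020}. Our counting of near ties is a standard
collision argument, in the spirit of \citet{alon1995}, and the use of order
statistics on the line follows \citet{bobkov2019}. Transport between finite
batches is studied by \citet{fatras2020} and \citet{boite2026}.
Section~\ref{sec:evaluation} relies on an exact identity of \citet{xu2026}.

\subsection{Organization of the Paper}
Section~\ref{sec:setup} introduces the smoothing gain and the cells.
The bounds are stated in Section~\ref{sec:bounds} and proved in
Section~\ref{sec:proofs}. Section~\ref{sec:evaluation} treats the error that
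numerical experiments compute.

\section{Problem Setup and Transport Foundations}
\label{sec:setup}

All probability measures have finite second moments, and $W_2$ refers to the
Euclidean cost.

\paragraph{Error and Scale.}
We study the expected error and measure scale by the mean pairwise distance:
\[
    \cR_\mu(\sigma):=\E\,W_2^2(k_\sigma\ast\hat\mu_n,\mu),
    \qquad
    L(\mu):=\iint\|y-y'\|\,d\mu(y)\,d\mu(y').
\]
Thus $\cR_\mu(0)$ is the expected error of $\hat\mu_n$, and $L(\mu)>0$ unless
$\mu$ is a point mass.

\paragraph{The Smoothing Gain.}
Let $T(\nu,\mu)$ be the maximum of $\E\langle X,Y\rangle$ over couplings of
$X\sim\nu$ and $Y\sim\mu$. Define
\[
    G_\sigma(\nu,\mu):=T(k_\sigma\ast\nu,\mu)-T(\nu,\mu),
    \qquad
    \cG_\mu(\sigma):=\E\,G_\sigma(\hat\mu_n,\mu).
\]
Expanding the square gives
\begin{equation}\label{eq:decomposition}
    W_2^2(k_\sigma\ast\nu,\mu)=W_2^2(\nu,\mu)-2G_\sigma(\nu,\mu)+D\sigma^2,
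\end{equation}
and hence $\cR_\mu(\sigma)=\cR_\mu(0)-2\cG_\mu(\sigma)+D\sigma^2$.

Let $Z$ be standard Gaussian and independent of $X\sim\nu$. Then
$T(k_\sigma\ast\nu,\mu)$ is the maximum of $\E\langle X+\sigma Z,Y\rangle$ over
couplings of the pair $(X,Z)$ with $Y\sim\mu$. We use four elementary
properties.
\begin{itemize}
\item[(G1)] If $\mu$ lies in an affine subspace, $\cG_\mu$ can be computed
within that subspace, because the normal part of $Z$ contributes nothing. In
particular, appending zero coordinates does not change $\cG_\mu$.
\item[(G2)] As a maximum of affine functions, $G_\sigma$ is convex in $\sigma$.
Hence $\cG_\mu(\sigma)/\sigma$ is nondecreasing.
\item[(G3)] A maximizing coupling at bandwidth $\sigma$ satisfies
$G_\sigma(\nu,\mu)\leq\sigma\,\E\langle Z,Y\rangle$.
\item[(G4)] Both $L(\mu)$ and $\cG_\mu(\sigma)$ are $W_2$-continuous in $\mu$,
uniformly for bounded $\sigma$. Indeed, convolution does not increase $W_2$, and
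two samples can be coupled so that
$\E W_2^2(\hat\mu_n,\hat\mu_n')\leq W_2^2(\mu,\mu')$.
\end{itemize}

\paragraph{Cells.}
Put $\lambda:=n\mu$. A coupling of $\frac1n\sum_i\delta_{x_i}$ with $\mu$ is
described by probability measures $C_1,\dots,C_n$ with $\sum_iC_i=\lambda$. We
call them cells and write $b_i$ for their means. The \emph{value} of the cells
is $\sum_i\langle x_i,b_i\rangle$, and its maximum is
$nT(\frac1n\sum_i\delta_{x_i},\mu)$. Jensen's inequality gives
$\int\|y-b_i\|\,dC_i(y)\leq L(C_i)$. With the triangle inequality it also gives
\begin{equation}\label{eq:means}
    \frac1{n^2}\sum_{i,j}\|b_i-b_j\|\leq L(\mu)
    \leq\frac1{n^2}\sum_{i,j}\|b_i-b_j\|+\frac2n\sum_iL(C_i).
\end{equation}

Suppose that $\mu$ is absolutely continuous, and take finitely many distinct
sites with positive masses summing to $n$. The optimal plan to $\lambda$ is
then unique. There are numbers $\phi_x$ such that almost every $y$ is assigned
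to the unique site $x$ that maximizes the score $\langle x,y\rangle-\phi_x$
\citep{aurenhammer1998,villani2009}. In this case the optimal cells are sets,
and we identify a set $C$ of $\lambda$-mass one with the measure $\lambda|_C$.

\section{Main Theoretical Bounds}
\label{sec:bounds}

Our main bound involves no manifold, curvature, or density.

\begin{theorem}[Distribution-free ambient smoothing bound]\label{thm:main}
Let $n\geq2$, let $\mu$ be any probability measure on $\R^D$ with finite second
moment, and put $L=L(\mu)$. For $0<\sigma\leq L/n^3$,
\begin{equation}\label{eq:main}
    \cR_\mu(\sigma)\leq\cR_\mu(0)-c_nL^{1/2}\sigma^{3/2}+D\sigma^2,
    \qquad c_n:=2^{-9}n^{-7/2}.
\end{equation}
\end{theorem}

Suppose we know only that $L(\mu)\geq\ell>0$. By \eqref{eq:main}, every
bandwidth $0<\sigma<c_n^2\ell/D^2$ strictly lowers the expected error.
Moreover,
\begin{equation}\label{eq:safe}
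    \cR_\mu(\sigma_\star)\leq\cR_\mu(0)-\frac{c_n^4\ell^2}{16D^3}
    \qquad\text{for}\qquad
    \sigma_\star:=\frac{c_n^2\ell}{4D^2}.
\end{equation}
The next result shows that neither power of $D$ can be improved, even if the
bandwidth is chosen with full knowledge of the target.

\begin{theorem}[Optimality on every manifold]\label{thm:manifold}
Let $n\geq2$, and let $M\subset\R^{D_0}$ be a compact smooth manifold of
positive dimension without boundary. Regard $M$ as a subset of $\R^D$ by
appending zero coordinates. There are $\ell,C>0$, depending only on $M$ and
$n$, with the following property. For every sufficiently large $D$, some $\mu$
with a smooth positive density on $M$ satisfies $L(\mu)\geq\ell$ and
\begin{equation}\label{eq:lower}
    \cR_\mu(\sigma)\geq\cR_\mu(0)-\frac CD\,\sigma+\frac D2\,\sigma^2
    \qquad\text{for all }\sigma>0.
\end{equation}
\end{theorem}

For this target, every $\sigma>2C/D^2$ increases the expected error, and no
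bandwidth lowers it by more than $C^2/(2D^3)$. It follows that the exponent
$3/2$ in \eqref{eq:main} cannot be replaced by a smaller one. There is no
conflict with the $D^{-1}$ rule of \citet{lee2026}, who keep the target fixed
as $D$ grows. The density here concentrates on two clusters of width comparable
to $1/D$.

On a line, the dependence on the sample size can also be determined.

\begin{theorem}[Worst-case gain on a line]\label{thm:line}
There are universal constants $c,C>0$ such that, for all $n\geq2$ and
$0<\sigma\leq n^{-3/2}$,
\[
    c\,n^{-3/4}\sigma^{3/2}
    \leq\inf_\mu\cG_\mu(\sigma)
    \leq C\,n^{-3/4}\sigma^{3/2},
\]
where the infimum is over measures on a line in $\R^D$ with $L(\mu)\geq1$.
\end{theorem}

Let $D$ exceed a universal constant. By scaling and \eqref{eq:decomposition},
the threshold below which every bandwidth helps all targets on a line with
$L(\mu)\geq\ell$ is then of order $\ell\,n^{-3/2}D^{-2}$. For general targets,
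the best constant in \eqref{eq:main} lies between $2^{-9}n^{-7/2}$ and
$2Cn^{-3/4}$.

One might hope to avoid the factor $D^{-2}$ by smoothing in a latent space. For
an encoder $f$ and a decoder $g$, the latent smoothing of \citet{lee2026} is
$\mu_{\mathrm{out}}=g_\#(k_\sigma\ast f_\#\hat\mu_n)$. The following pair has
exact reconstruction, no tangential distortion, and no orthogonal latent
directions. Even so, no small bandwidth helps every target.

\begin{proposition}[Failure for latent smoothing]\label{prop:latent}
Let $M=\mathbb S^1\subset\R^2$, let $f$ be the polar angle, and let
$g(z)=(\cos z,\sin z)$. For every $n\geq1$ and $0<\sigma\leq1/\sqrt2$, some
$\mu$ with a smooth positive density on $M$ satisfies $L(\mu)\geq1/11$ and
\[
    \E\,W_2^2(\mu_{\mathrm{out}},\mu)\geq\cR_\mu(0)+\sigma^2/20.
\]
\end{proposition}

Two features of Theorem~\ref{thm:main} are unavoidable. The first is the
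average over the sample, since $\hat\mu_n=\mu$ has positive probability when
$\mu$ is uniform on $n$ points. The second is prior knowledge of the scale.
Suppose a rule $\hat\sigma$ depends only on the data and is positive at some
sample $(x_1,\dots,x_n)$. Take
$\mu_p=(1-p)\delta_{x_1}+\frac pn\sum_i\delta_{x_i}$. By (G3) and
Cauchy--Schwarz, $G_\sigma(\nu,\mu_p)\leq C\sigma\sqrt p$, with $C$ independent
of $\nu$, $\sigma$, and $p$. Only finitely many samples can occur. For small
$p>0$, \eqref{eq:decomposition} therefore shows that the rule increases the
error at every sample where it smooths at all.

\section{Proof of Main Theorems}
\label{sec:proofs}

We begin with three lemmas on cells, and then prove the results in the order
stated. Throughout,
\[
    s:=\sigma/\sqrt{2\pi}.
\]

\subsection{Cell Estimates}

The first lemma converts the spread of cells into a gain. The cells need not be
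optimal, which lets the lemma handle near ties as well.

\begin{lemma}[Gain from spread]\label{lem:spread}
Let $\nu=\frac1n\sum_i\delta_{x_i}$. Any cells $C_1,\dots,C_n$ satisfy
\[
    nT(k_\sigma\ast\nu,\mu)\geq\sum_i\langle x_i,b_i\rangle+s\sum_iL(C_i).
\]
In particular, optimal cells satisfy
$nG_\sigma(\nu,\mu)\geq s\sum_iL(C_i)\geq0$.
\end{lemma}

\begin{proof}
Fix $i$. Take independent $Y,Y'\sim C_i$ and $Z_0\sim\mathcal N(0,\mathbf I_D)$.
Set $Z=Z_0$ if $\langle Z_0,Y-Y'\rangle\geq0$, and $Z=-Z_0$ otherwise. When
$Y\neq Y'$, exchanging $Y$ and $Y'$ almost surely reverses this sign. Hence $Z$
is standard Gaussian conditionally on the unordered pair $\{Y,Y'\}$. In
particular $\E\langle Z,Y+Y'\rangle=0$, and
\[
    \E\langle Z,Y\rangle=\tfrac12\E|\langle Z_0,Y-Y'\rangle|
    =L(C_i)/\sqrt{2\pi}.
\]
Averaging the laws of $(x_i+\sigma Z,Y)$ over $i$ gives a coupling of
$k_\sigma\ast\nu$ and $\mu$.
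\end{proof}

For the next two lemmas, let $\mu$ be absolutely continuous and write
$\omega=(X_3,\dots,X_n)$, which is empty if $n=2$. Given $\omega$, let $C(x;u)$
be the optimal cell of $x$ in the sample $(x,u,\omega)$, and let $b(x;u)$ be
its mean. Let $V(x)$ be the set assigned to $x$ in the sample $(x,x,\omega)$,
so that $\lambda(V(x))=2$. The points $x,u,X_3,\dots,X_n$ are taken to be
distinct, as they are almost surely.

\begin{lemma}[Doubled cell]\label{lem:double}
For every $u$, we have $C(x;u)\subset V(x)$ up to a $\lambda$-null set.
\end{lemma}

\begin{proof}
Let $\phi$ and $\phi'$ define the scores for $(x,u,\omega)$ and $(x,x,\omega)$,
normalized so that $\phi_x=\phi'_x$. Let $S$ be the set of sites in $\omega$ at
which $\phi'<\phi$. In passing to the second problem, the scores of sites in
$S$ increase, the site $u$ is removed, and no other score increases. A point
assigned to $S$ in the first problem is therefore assigned to $S$ in the
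second. Both sets of points have mass $|S|$, so they agree almost everywhere.
Thus almost every $y\in C(x;u)$ is not assigned to $S$ in the second problem.
It still prefers $x$ to all other sites outside $S$, so it belongs to $V(x)$.
\end{proof}

The third lemma shows that a cell must move when a different observation is
resampled.

\begin{lemma}[Displacement under resampling]\label{lem:move}
Let $U,U'\sim\mu$ be independent of each other and of the sample. Put
$\beta:=\E\|b(X_1;U)-b(X_1;U')\|$. The optimal cells of the sample satisfy
\[
    L(\mu)\leq n\beta+\E\sum_iL(C_i).
\]
\end{lemma}

\begin{proof}
The $n$ cell means always sum to $\int y\,d\lambda(y)$. When one observation is
resampled, each of the other $n-1$ means moves by $\beta$ in expectation, by
symmetry. Its own mean therefore moves by at most $(n-1)\beta$ in expectation.
The three steps
\[
    b(X_1;X_2)\to b(X_1;U)\to b(X_2;U)\to b(X_2;X_1)
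\]
thus have expected lengths at most $\beta$, $(n-1)\beta$, and $\beta$. Hence
$\E\|b_1-b_2\|\leq(n+1)\beta$. Take expectations in \eqref{eq:means}, and use
$(n-1)(n+1)/n\leq n$ and $2/n\leq1$.
\end{proof}

\subsection{Proof of the Distribution-Free Ambient Smoothing Bound}

Suppose that the cell of $x$ is small and jumps when another observation is
resampled. The two positions of the cell then nearly fill $V(x)$. By
Lemma~\ref{lem:double}, they are essentially the only positions available to
it, whatever the other observation is. This fixes the direction of a tie before
the competing observation is drawn.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Convolving $\mu$ with a small Gaussian does not decrease $L$. By (G4), we may
therefore assume that $\mu$ is absolutely continuous. Put
\[
    H:=nG_\sigma(\hat\mu_n,\mu),\qquad \eta:=\E H/s.
\]
Lemma~\ref{lem:spread} gives $0<\E\sum_iL(C_i)\leq\eta$ for the optimal cells.
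We will prove
\begin{equation}\label{eq:goal}
    \eta\geq\frac1{256}\sqrt{\frac{sL}{n^5}}.
\end{equation}
This implies \eqref{eq:main}, because $2\cG_\mu(\sigma)=2s\eta/n$ and
$(2\pi)^{3/4}<4$. We may assume that
\begin{equation}\label{eq:small}
    \eta\leq\frac1{200}\sqrt{\frac{sL}n},
\end{equation}
since otherwise \eqref{eq:goal} already holds. As $s\leq L$, we then have
$\eta\leq L/200$ and $\kappa:=20\eta/L\leq1/10$.

\emph{Step 1: reference points.}
Fix one realization of the sample with $\sum_iL(C_i)\leq\eta$, and let
$a_1,\dots,a_n$ be its cell means. These points are deterministic from now on.
Let $a_{\iota(y)}$ be the reference point nearest to $y$, and put
$r(y):=\|y-a_{\iota(y)}\|$. Here and below, ties go to the smallest index. By
the choice of the realization and \eqref{eq:means},
\begin{equation}\label{eq:reference}
    \int r\,d\lambda\leq\eta,\qquad
    \sum_{l,l'}\|a_l-a_{l'}\|\leq n^2L,\qquad
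    \max_{l,l'}\|a_l-a_{l'}\|\leq nL.
\end{equation}
The third bound follows from the second by summing
$\|a_l-a_{l'}\|\leq\|a_l-a_i\|+\|a_{l'}-a_i\|$ over $i$.

\emph{Step 2: mobile points.}
Take $U,U'$ as in Lemma~\ref{lem:move}. Given $(\omega,U,U')$, define
\[
    \varepsilon(x):=\min_l\int_{C(x;U)}\|y-a_l\|\,d\lambda,
    \qquad
    \varepsilon'(x):=\min_{l'}\int_{C(x;U')}\|y-a_{l'}\|\,d\lambda.
\]
Let $l=l(x)$ and $l'=l'(x)$ be the minimizers, and put
$\Delta(x):=\|a_l-a_{l'}\|$. Call $x$ \emph{mobile} if
\[
    r(x)+\varepsilon(x)+\varepsilon'(x)<\kappa\Delta(x).
\]
For $C=C(x;U)$, testing the minimum with $l=\iota(y')$ and averaging over
$y'\in C$ gives $\varepsilon(x)\leq L(C)+\int_Cr\,d\lambda$. Since
$(X_1,U,\omega)$ is an independent sample from $\mu$, symmetry and
\eqref{eq:reference} yield
\[
    \E\,\varepsilon(X_1)=\E\,\varepsilon'(X_1)\leq2\eta/n,
    \qquad \E\,r(X_1)\leq\eta/n.
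\]
Also $\Delta(x)\geq\|b(x;U)-b(x;U')\|-\varepsilon(x)-\varepsilon'(x)$, so
Lemma~\ref{lem:move} gives $\E\Delta(X_1)\geq(L-5\eta)/n$. Points that are not
mobile contribute at most $5\eta/(n\kappa)=L/(4n)$ to this expectation.
Therefore
\begin{equation}\label{eq:mobile}
    \E\bigl[\Delta(X_1)\one\{X_1\text{ is mobile}\}\bigr]\geq\frac L{2n}.
\end{equation}

Let $x$ be mobile, and write $C=C(x;U)$ and $C'=C(x;U')$. The triangle
inequality on $C\cap C'$ gives
$\lambda(C\cap C')\Delta\leq\varepsilon+\varepsilon'$, so
$\lambda(C\cap C')\leq\kappa$. By Lemma~\ref{lem:double}, both cells lie in
$V(x)$, which has mass two. Hence $V(x)\setminus(C\cup C')$ has mass at most
$\kappa$. On this remainder we use $\|y-a_l\|\leq r(y)+nL$, and obtain
\begin{equation}\label{eq:segment}
    \int_{V(x)}\dist\bigl(y,[a_l,a_{l'}]\bigr)\,d\lambda
    \leq\kappa\Delta+\eta+\kappa nL\leq41n\eta.
\end{equation}
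Distance to a segment is convex. Thus every subset of $V(x)$ with mass at least
one has its mean within $41n\eta$ of $[a_l,a_{l'}]$.

\emph{Step 3: near ties.}
Define the \emph{type} of a mobile point $x$ to be
\[
    \left(\iota(x),\ l,\ l',\
    \left\lfloor\frac{8\langle x-a_{\iota(x)},a_l-a_{l'}\rangle}{s\Delta}
    \right\rfloor\right).
\]
We have $r(x)<\kappa\Delta\leq20n\eta$. Given the first three entries, the last
therefore takes at most
\[
    K:=2+320n\eta/s
\]
values. We claim that if $x\neq x'$ are mobile and have the same type, then the
sample $(x,x',\omega)$ satisfies
\begin{equation}\label{eq:tie}
    H\geq s\Delta/8.
\end{equation}

Write $F(x,x')$ for the optimal value of $(x,x',\omega)$. Using its optimal
cells for the sample $(x,x,\omega)$ gives
\[
    F(x,x)\geq F(x,x')+\langle x-x',b(x';x)\rangle.
\]
Now give both $x$ and $x'$ the cell $\bar C:=\frac12\lambda|_{V(x)}$, whose mean
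we call $\bar b$. Give the points of $\omega$ their optimal cells from
$(x,x,\omega)$. The value of these cells is
\[
    F(x,x)+\langle x'-x,\bar b\rangle
    \geq F(x,x')-\langle x-x',\bar b-b(x';x)\rangle.
\]
By Lemma~\ref{lem:double}, $C(x';x)\subset V(x')$. Applying \eqref{eq:segment}
to $x$ and to $x'$ shows that $\bar b$ and $b(x';x)$ lie within $41n\eta$ of
the same segment $[a_l,a_{l'}]$. Equality of types also gives
$\|x-x'\|\leq2\kappa\Delta$ and
$|\langle x-x',a_l-a_{l'}\rangle|\leq s\Delta/8$. By \eqref{eq:small}, the loss
in value is at most
\[
    \frac{s\Delta}8+2\kappa\Delta\cdot82n\eta
    =\frac{s\Delta}8+\frac{3280\,n\eta^2}L\,\Delta
    \leq\frac{s\Delta}4.
\]
On the other hand,
\[
    L(\bar C)\geq\frac14\iint_{C\times C'}\|y-y'\|\,d\lambda\,d\lambda
    \geq\frac{\Delta-\varepsilon-\varepsilon'}4\geq\frac{9\Delta}{40}.
\]
Lemma~\ref{lem:spread} gives $H\geq2sL(\bar C)-s\Delta/4$, which proves
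\eqref{eq:tie}.

\emph{Step 4: counting near ties.}
Let $N_i$ be the number of indices $j\geq3$ with $\iota(X_j)=i$. Divide the
nonnegative quantity $H$ equally among the indices $j\geq2$ with
$\iota(X_j)=\iota(X_1)$, if there are any. Since $H$ is symmetric in the sample,
\[
    \E H\geq(n-1)\,
    \E\left[\frac{H\,\one\{\iota(X_2)=\iota(X_1)\}}{1+N_{\iota(X_1)}}\right].
\]
For a type $\theta=(i,l,l',j)$, put $\Delta_\theta=\|a_l-a_{l'}\|$ and
$N_\theta=N_i$. Let $p_\theta$ be the probability, given $(\omega,U,U')$, that
$X_1$ is mobile of type $\theta$. The points $X_1$ and $X_2$ are conditionally
independent with the same law. By \eqref{eq:tie} and Cauchy--Schwarz,
\[
    \eta\geq\frac{n-1}8\,
    \E\sum_\theta\frac{p_\theta^2\Delta_\theta}{1+N_\theta}
    \geq\frac{n-1}8\,
    \E\frac{\bigl(\sum_\theta p_\theta\Delta_\theta\bigr)^2}
           {\sum_\theta(1+N_\theta)\Delta_\theta}.
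\]
Since $\sum_i(1+N_i)=2(n-1)$, \eqref{eq:reference} bounds the denominator by
$2(n-1)Kn^2L$. By \eqref{eq:mobile} and Jensen's inequality, the numerator has
expectation at least $L^2/(4n^2)$. Thus
\[
    2\eta+\frac{320\,n\eta^2}s=K\eta\geq\frac L{64n^4}.
\]
It follows that $\eta\geq L/(256n^4)$ or $\eta^2\geq sL/(40960\,n^5)$. Because
$s\leq L/n^3$, either inequality implies \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Optimality on Manifolds}

We place two narrow clusters on a short arc and bound both sources of gain from
above.

\begin{proof}[Proof of Theorem~\ref{thm:manifold}]
By (G1), we compute gains in $\R^{D_0}$. Constants may depend on $M$ and $n$.
Parametrize a short arc of $M$ by its coordinate along a unit tangent vector
$e$. This gives $\gamma:[0,4h]\to M$ with $h\leq1$, $\gamma'-e\perp e$, and
$\|\gamma'-e\|\leq1/2$. Each difference quotient of $\gamma$ has norm in
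$[1,3/2]$, and any two have inner product at least $3/4$.

For $0<w\leq h$, let $\mu_w$ be the image under $\gamma$ of
\[
    \Bigl(1-\frac1n\Bigr)\operatorname{Unif}[0,w]
    +\frac1n\operatorname{Unif}[3h,3h+w],
\]
and put $A:=\gamma([3h,3h+w])$. Then $L(\mu_w)\geq2h/n$.

Condition on the sample $X_i=\gamma(t_i)$. Let $t_{i^*}$ be the largest
parameter, and let $\Gamma$ be its distance from the second largest. Take a
maximizing coupling of $(X_I,Z)$ with $Y\sim\mu_w$, where $I$ is uniform and
independent of $Z$. Since $\mu_w(A)=1/n$, the events
\[
    \{I=i^*,\ Y\notin A\}\qquad\text{and}\qquad\{I\neq i^*,\ Y\in A\}
\]
have the same probability $q$. Optimal plans have monotone support. Outside a
null set, outcomes $(i^*,z,y)$ and $(i,z',y')$ of these two events therefore
satisfy
\[
    \langle X_{i^*}-X_i,\,y'-y\rangle\leq\sigma\|z-z'\|\,\|y'-y\|.
\]
The bounds on difference quotients give $\|z-z'\|\geq\Gamma/(2\sigma)$. Hence
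one of the two events is almost surely contained in
$\{\|Z\|\geq\Gamma/(4\sigma)\}$, and $\sqrt q\leq Ce^{-c\Gamma^2/\sigma^2}$.

Let $\bar Y=\gamma(3h)$ if $I=i^*$, and $\bar Y=\gamma(0)$ otherwise. This
variable is independent of $Z$, and $\|Y-\bar Y\|\leq3w/2$ outside the two
events. By (G3) and Cauchy--Schwarz,
\[
    G_\sigma(\hat\mu_n,\mu_w)\leq\sigma\,\E\langle Z,Y-\bar Y\rangle
    \leq C\sigma(w+\sqrt q).
\]
The parameters $t_i$ have density at most $1/w$, so
\[
    \E e^{-c\Gamma^2/\sigma^2}
    \leq\sum_{i<j}\E e^{-c(t_i-t_j)^2/\sigma^2}\leq C\sigma/w.
\]
We conclude that $\mu=\mu_w$ satisfies
\begin{equation}\label{eq:two}
    \cG_\mu(\sigma)\leq C_1\bigl(\sigma w+\sigma^2/w\bigr)
    \qquad\text{for all }\sigma>0,
\end{equation}
with $C_1$ independent of $w$.

Smooth positive densities are $W_2$-dense among probability measures on $M$. By
(G4), one of them has $L(\mu)\geq h/n$ and satisfies \eqref{eq:two} for
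$w^2\leq\sigma\leq w$, with $C_1$ doubled. Property (G2) extends the bound to
$\sigma<w^2$. For $\sigma>w$, (G3) gives
$\cG_\mu(\sigma)\leq C\sigma\leq C\sigma^2/w$. Thus this smooth density
satisfies \eqref{eq:two} after enlarging $C_1$, still independently of $w$. For
large $D$ we may take $w=4C_1/D$. Then \eqref{eq:decomposition} gives
\eqref{eq:lower} with $C=8C_1^2$ and $\ell=h/n$.
\end{proof}

\subsection{Proof of the Worst-Case Gain on a Line}

By (G1), we work in $\R$. Write $X_i=Q(U_i)$, where $Q$ is the quantile
function of $\mu$ and the $U_i$ are independent and uniform on $(0,1)$. The
optimal cell of the order statistic $X_{(j)}$ is the image $B_j$ under $Q$ of
the uniform law on $((j-1)/n,j/n)$. A central order statistic ranges over about
$\sqrt n$ of these cells, and this is the source of the exponent $3/4$. All
constants in this subsection are universal.

\begin{proof}[Proof of Theorem~\ref{thm:line}]
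\emph{Lower bound.}
As before, we may assume that $\mu$ has a positive density. Put $L=L(\mu)$,
$\eta=n\cG_\mu(\sigma)/s$, and $\eta_j=L(B_j)$. Lemma~\ref{lem:spread} gives
$\sum_j\eta_j\leq\eta$. Let $\Delta_k$ be the distance between the means of
$B_k$ and $B_{k+1}$.

Suppose that $X_{(k+1)}-X_{(k)}\leq s$. Giving both points the cell
$\frac12(B_k+B_{k+1})$ loses at most $s\Delta_k/2$ in value, and this cell has
mean pairwise distance at least $\Delta_k/2$. We can do this simultaneously for
all such even $k$, or for all such odd $k$. Averaging the two bounds from
Lemma~\ref{lem:spread} gives
\begin{equation}\label{eq:adjacent}
    \eta\geq\frac14\sum_{k=1}^{n-1}\Delta_kP_k,
    \qquad P_k:=\Prob\bigl(X_{(k+1)}-X_{(k)}\leq s\bigr).
\end{equation}

Let $k\leq n/2$, $h=\lceil\sqrt k/2\rceil$, and $k\leq j<k+h$. Take $u<v$ in
the middle half of $((j-1)/n,j/n)$. Then $v\leq3/4$ and
$(1-u)/(1-v)\leq1+2/n$. The density of $(U_{(k)},U_{(k+1)})$ at $(u,v)$ is
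\[
    n(n-1)\binom{n-2}{k-1}u^{k-1}(1-v)^{n-k-1}
    \geq cn^2\,\Prob\bigl(\Bin(n-2,u)=k-1\bigr)\geq\frac{cn^2}{\sqrt k},
\]
by Proposition~\ref{prop:binomial}(a). The image of this middle half under $Q$
has length at most $8\eta_j$, because two draws from $B_j$ fall on opposite
sides of it with probability $1/8$. Cut the image into at most $1+8\eta_j/s$
intervals of length at most $s$. By Cauchy--Schwarz, the pairs $u<v$ mapped
into a common interval have area at least $[8n^2(1+8\eta_j/s)]^{-1}$. Summing
over $j$ and using Jensen's inequality,
\[
    P_k\geq\frac c{\sqrt k}\sum_{j=k}^{k+h-1}\frac1{1+8\eta_j/s}
    \geq c\min\Bigl\{1,\frac{s\sqrt k}\eta\Bigr\}.
\]
Put $v_k=k(n-k)/n^2$. Since $\sqrt k\geq v_k\sqrt n$, we obtain
$P_k\geq cv_k\min\{1,s\sqrt n/\eta\}$. By reflection this holds for all $k$.

If $\eta\leq L/2$, then \eqref{eq:means} gives $\sum_kv_k\Delta_k\geq L/4$, and
\eqref{eq:adjacent} gives $\eta\geq cL\min\{1,s\sqrt n/\eta\}$. In either case,
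\[
    \eta\geq c\min\bigl\{L,\ n^{1/4}\sqrt{sL}\bigr\}.
\]
For $L\geq1$ and $\sigma\leq n^{-3/2}$, this proves the lower bound.

\emph{Upper bound.}
Put $k=\lfloor n/2\rfloor$, $w=n^{1/4}\sigma^{1/2}$, and
$z=z(u)=\sqrt n(u-k/n)$. Define $\mu$ by
\[
    Q(u)=w\arctan z(u)+3\cdot\one\{u>k/n\}.
\]
Then $L(\mu)\geq6k(n-k)/n^2\geq1$, and $Q'(u)=w\sqrt n/(1+z^2)$ away from the
jump. The cell $B_j$ is an interval whose length $d_j$ satisfies
\[
    \sum_jd_j\leq\pi w,\qquad
    d_j\leq\frac{Cw}{\sqrt n\,(1+(j-k)^2/n)}.
\]
Let $x_*$ be the midpoint of $X_{(k)}$ and $X_{(k+1)}$. The convex function
\[
    \phi(x)=Q(0)x+\sum_jd_j(x-X_{(j)})_++3(x-x_*)_+
\]
satisfies $B_j\subset\partial\phi(X_{(j)})$, so it is an optimal potential for
$T(\hat\mu_n,\mu)$. Using it as a trial potential after smoothing gives
\begin{equation}\label{eq:dual}
    G_\sigma(\hat\mu_n,\mu)\leq
    \frac\sigma n\sum_{i,j}d_jJ\Bigl(\frac{X_{(i)}-X_{(j)}}\sigma\Bigr)
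    +\frac{3\sigma}n\sum_iJ\Bigl(\frac{X_{(i)}-x_*}\sigma\Bigr).
\end{equation}
Here $J(t):=\E(t+Z)_+-t_+$ is even, decreases in $|t|$, and is at most
$C/(1+t^2)$.

The terms with $i=j$ contribute at most $C\sigma w/n$. For the others, let $R$
be the rank of $X_1$. Given $U_1=u$ and $U_2$, this rank is a $\Bin(n-2,u)$
variable plus $1$ or $2$. The conditional mean of $(R-nu)^2$ is thus at most
$Cn$. The inequality $1+b^2\leq2(1+a^2)(1+(a-b)^2)$, with $a=(R-k)/\sqrt n$ and
$b=z$, then gives
\[
    \E[d_R\mid U_1=u,U_2]\leq\frac{Cw}{\sqrt n\,(1+z^2)}=\frac{CQ'(u)}n.
\]
The terms with $i\neq j$ therefore have expectation at most
\[
    C\sigma\,\E\int_0^1J\Bigl(\frac{X_2-Q(u)}\sigma\Bigr)Q'(u)\,du
    \leq C\sigma^2.
\]

For the last sum in \eqref{eq:dual}, note that $2|X_{(i)}-x_*|$ is at least
$X_{(k+1)}-X_{(i)}$ if $i\leq k$, and at least $X_{(i)}-X_{(k)}$ if $i>k$. By
Proposition~\ref{prop:binomial}(b), its expected contribution is at most
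\[
    3n\sigma\,\E\Bigl[\one\{R\in\{k,k+1\}\}\,
        J\Bigl(\frac{X_2-X_1}{2\sigma}\Bigr)\Bigr]
    \leq C\sigma\sqrt n\int_0^1e^{-cz^2}\,
        \E J\Bigl(\frac{X_2-Q(u)}{2\sigma}\Bigr)\,du.
\]
The variable $z'=z(U_2)$ has density at most $n^{-1/2}$, and
\[
    |X_2-Q(u)|\geq\frac{w\min\{|z-z'|,1\}}{3(1+z^2)}.
\]
Splitting at $|z-z'|=1$ bounds the inner expectation by
$C(\alpha/\sqrt n+\alpha^2)$, where $\alpha=\sigma(1+z^2)/w$. Integrating with
$dz=\sqrt n\,du$ and collecting terms, we find
\[
    \cG_\mu(\sigma)\leq C\left(\frac{\sigma w}n+\sigma^2
    +\frac{\sigma^2}{w\sqrt n}+\frac{\sigma^3}{w^2}\right).
\]
For $\sigma\leq n^{-3/2}$, each term in parentheses is at most
$n^{-3/4}\sigma^{3/2}$.
\end{proof}

\subsection{Proof of the Failure for Latent Smoothing}

For antipodal clusters, the direction that decides a tie is normal to the
circle. Tangential noise does not move in that direction to first order.

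\begin{proof}[Proof of Proposition~\ref{prop:latent}]
First let $\mu=(1-p)\delta_e+p\delta_{-e}$, where $e$ is a unit vector and
$p=1/40$. Then $L(\mu)=4p(1-p)>1/11$. Put $q=|\hat\mu_n(\{-e\})-p|$, so that
$T(\hat\mu_n,\mu)=1-2q$ and $\E q\leq2p$.

The measure $\mu_{\mathrm{out}}$ is obtained by rotating $X\sim\hat\mu_n$
through an angle $\sigma Z$, with $Z\sim\mathcal N(0,1)$. Put
$\psi=1-\cos(\sigma Z)$ and $\theta=2\sigma^2\leq1$. Condition on the sample.
Any coupling with $Y\sim\mu$ has $\Prob(X\neq Y)\geq q$. The expected inner
product of the rotated point with $Y$ is therefore
\[
    \E(1-\psi)-2\E\bigl[(1-\psi)\one\{X\neq Y\}\bigr]
    \leq e^{-\sigma^2/2}-2(1-\theta)q+2\E(\psi-\theta)_+.
\]
We have $e^{-\sigma^2/2}\leq1-7\sigma^2/16$,
$(\psi-\theta)_+\leq\psi^2/(4\theta)$, and $\E\psi^2\leq3\sigma^4/4$. Hence
\[
    \E\bigl[T(\mu_{\mathrm{out}},\mu)-T(\hat\mu_n,\mu)\bigr]
    \leq\Bigl(-\frac7{16}+8p+\frac3{16}\Bigr)\sigma^2=-\frac{\sigma^2}{20}.
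\]
On the unit circle $W_2^2=2-2T$, so the expected error increases by at least
$\sigma^2/10$. Random rotation does not increase $W_2$. As in (G4), we may
therefore replace $\mu$ by a sufficiently close smooth positive density.
\end{proof}

\section{Consequences for Numerical Experiments}
\label{sec:evaluation}

We report no simulations, but Lemma~\ref{lem:spread} bears on how simulations
should be read. The synthetic experiments of \citet{lee2026} estimate the error
by matching $N$ generated points to $N$ test points. Fix observations
$x_1,\dots,x_n$ and test points $y_1,\dots,y_N$, and define
\[
    \mathcal E(\sigma):=\E\,W_2^2\Bigl(\frac1N\sum_{j=1}^N\delta_{\xi_j},\
    \frac1N\sum_{j=1}^N\delta_{y_j}\Bigr),
\]
where the $\xi_j$ are independent with law $k_\sigma\ast\hat\mu_n$. Let
$\MST(y)$ be the length of a Euclidean minimum spanning tree of the test
points.

\begin{theorem}[Linear gain under finite evaluation]\label{thm:evaluation}
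For all observations, all test points, and all $\sigma>0$,
\[
    \mathcal E(\sigma)\leq\mathcal E(0)
    -\frac{\MST(y)}{11(n+N)}\,\sigma+D\sigma^2.
\]
\end{theorem}

\begin{proof}
We use the averaging identity of \citet[Theorem~2]{xu2026}. For independent
$\xi_j\sim\nu$ and a vector $\Theta$ uniform on the probability simplex in
$\R^N$, it states that
\[
    \E\,W_2^2\Bigl(\frac1N\sum_j\delta_{\xi_j},\frac1N\sum_j\delta_{y_j}\Bigr)
    =\E\,W_2^2(\nu,\mu_\Theta),
    \qquad\mu_\Theta:=\sum_j\Theta_j\delta_{y_j}.
\]
Both sides are $W_2$-continuous in $\nu$, so no regularity of $\nu$ is needed.
Let $C_1,\dots,C_n$ be optimal cells between $\hat\mu_n$ and $\mu_\Theta$. By
\eqref{eq:decomposition} and Lemma~\ref{lem:spread},
\begin{equation}\label{eq:evaluation}
    \mathcal E(\sigma)\leq\mathcal E(0)-\frac{2s}n\,\E\sum_iL(C_i)+D\sigma^2.
\end{equation}

Join test points at distance at most $t$, and let $\mathcal P_t$ be the set of
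connected components. Kruskal's algorithm gives
$\MST(y)=\int_0^\infty(|\mathcal P_t|-1)\,dt$. Points in different components
are more than $t$ apart, and $q(1-q)\geq\frac12\dist(q,\mathbb Z)$ for
$q\in[0,1]$. Since distance to $\mathbb Z$ is subadditive,
\[
    \sum_iL(C_i)
    \geq\int_0^\infty\sum_{A\in\mathcal P_t}\sum_iC_i(A)(1-C_i(A))\,dt
    \geq\frac12\int_0^\infty\sum_{A\in\mathcal P_t}
        \dist\bigl(n\mu_\Theta(A),\mathbb Z\bigr)\,dt.
\]
If $A$ contains $a<N$ test points, then $\mu_\Theta(A)$ has the
$\mathrm{Beta}(a,N-a)$ density, which is unimodal and at most $N-1$. A unimodal
density $\varphi$ satisfies $\sum_{j\in\mathbb Z}\varphi(u+j)\leq1+\max\varphi$.
The fractional part of $n\mu_\Theta(A)$ therefore has density at most $1+N/n$,
and
\[
    \E\dist\bigl(n\mu_\Theta(A),\mathbb Z\bigr)\geq\frac n{4(n+N)}.
\]
Thus $\E\sum_iL(C_i)\geq n\MST(y)/(8(n+N))$. Substitute this into
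\eqref{eq:evaluation} and use $4\sqrt{2\pi}<11$.
\end{proof}

The theorem applies even when the test points are the observations themselves,
although smoothing then strictly increases the exact distance to the test
measure. An initial dip in $\mathcal E$ is therefore not, by itself, evidence
that smoothing has reduced the population error.

\section{Conclusion}

Ambient Gaussian smoothing lowers the expected squared Wasserstein error for
every target that is not a point mass, at a bandwidth determined by the sample
size, the dimension, and a lower bound on the scale. Wide cells give a gain
directly, and narrow cells force near ties. The balance between the two gives
the exponent $3/2$. At fixed sample size, it yields the optimal orders $D^{-2}$
for the bandwidth and $D^{-3}$ for the improvement. The guarantee can fail when
the noise is confined to tangent directions.

The constants in Theorem~\ref{thm:main} are too conservative to serve as a
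practical bandwidth rule. Whether the order $n^{-3/4}$, which is optimal on a
line, holds in every dimension remains open.

\appendix
\section{Appendix}

\subsection{Binomial point probabilities}

\begin{proposition}\label{prop:binomial}
There are universal constants $c,C>0$ such that the following hold for
$n\geq2$ and $0<u<1$.
\begin{itemize}
\item[(a)] If $1\leq k\leq n/2$ and $k-3/4\leq nu\leq k+\sqrt k/2$, then
$\Prob(\Bin(n-2,u)=k-1)\geq c/\sqrt k$.
\item[(b)] If $k=\lfloor n/2\rfloor$ and $t\in\{k-2,k-1,k\}$, then
$\Prob(\Bin(n-2,u)=t)\leq Cn^{-1/2}e^{-cn(u-k/n)^2}$.
\end{itemize}
\end{proposition}

\begin{proof}
For $n<8$ both bounds follow by adjusting constants, since $u$ in (a) is then
bounded away from $0$ and $1$. Let $n\geq8$ and $N=n-2$. Stirling's formula
shows that, up to universal factors, $\Prob(\Bin(N,u)=t)$ equals
\[
    (1+\min\{t,N-t\})^{-1/2}\,e^{-N\,\mathrm{KL}(t/N,\,u)},
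\]
where the Bernoulli relative entropy satisfies
$2(a-u)^2\leq\mathrm{KL}(a,u)\leq(a-u)^2/(u(1-u))$. In (a), with $t=k-1$, we
have $|t-Nu|\leq2\sqrt k$ and $Nu(1-u)\geq k/48$, so the exponent is bounded.
In (b), we have $\min\{t,N-t\}\geq n/8$ and $|t/N-k/n|\leq C/n$, and the lower
bound on the relative entropy gives the claim.
\end{proof}

\end{document}
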